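# Uniform Convergence Rates for Density Estimation along Unknown Rough and Twisting Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate density can be smooth in some directions and rough in others, with directions that are unknown and change from point to point. We (1) construct an estimator whose error, uniformly in $x\in\mathbb R^d$ and in every dimension, is within a constant of the bias–variance bound of the best smooth field of windows near $x$. We apply this to (2) spatially varying bandwidth matrices. We then show that (3) when the directions twist, the minimax $\ell_\infty$ rate is set by their Lie brackets, can be polynomially faster than the classical anisotropic rate, and is attained without knowing the directions. We (4) find the exact minimax rate, which can be polynomially slower, when the directions have finite smoothness and the roughest Hölder exponent is at most one. Finally, we (5) show that this slowdown can be absent under $L_1$ loss.

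## 1. Introduction

A bandwidth matrix lets kernel density estimation (KDE) average further in the directions where the density varies slowly. Jiang (2017) proved finite-sample KDE bounds which hold simultaneously over all points and all bandwidth matrices, with locally varying bandwidths as a main motivation. Those bounds control the noise of any data-driven choice. They do not say how to choose, or what uniform accuracy is possible when the right directions must be learned.

We study the following model. There are $d$ unknown vector fields, and the density $f$ has Hölder smoothness $\beta_i$ along the $i$-th field. For constant fields, the minimax $\ell_\infty$ rate is
$$(\log n/n)^{1/(2+Q)},\qquad Q=\sum_{i=1}^d 1/\beta_i .$$
We show that varying fields change $Q$ in two opposite ways.

If the fields are smooth, $Q$ becomes the least total weight of a basis made of the fields and their Lie brackets. For one orthonormal frame in $\mathbb R^3$ and $\beta=(2,2,1/4)$, the exponent of the rate improves from $1/7$ to $1/4$.

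If the fields are only known to be $C^\nu$, and $\alpha=\min_i\beta_i\le1$, then each $\beta_i$ is replaced by $\min\{\beta_i,(\nu+1)\alpha\}$. Thus the classical rate survives exactly when $\nu+1\ge\max_i\beta_i/\min_i\beta_i$.

Both upper bounds follow from one oracle inequality (Theorem 1).

## 2. Contributions and Related Works

**Uniform bounds for KDE.** Uniform control of the stochastic error goes back to Giné & Guillou (2002) and Einmahl & Mason (2005). Finite-sample versions were given by Jiang (2017) and Kim et al. (2019). Our Lemma 3 uses Jiang's method of integrating a relative VC bound over the level sets of a kernel, with polynomial images of a cube in place of ellipsoids.

**Bandwidth selection.** Variable bandwidth matrices were studied by Terrell & Scott (1992). Some restriction on the competing bandwidths is needed, even in one dimension (Devroye & Lugosi, 2000). Adaptation along fixed axes is well understood (Kerkyacharian et al., 2001; Lepski, 2013; Goldenshluger & Lepski, 2014; Maillard, 2025).

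The closest results to ours are those of Goldenshluger & Lepski (2008), who allow an unknown rotation, and Juditsky et al. (2009), who select a local orientation for composite functions. They hold the orientation constant across a window, and they compare two kernels using the fact that convolutions commute. Averages along varying directions do not commute. Nor can the directions be frozen, since a window of length $h$ bends by about $h^2$, which may far exceed its width. Theorem 1 removes the need for commutativity, and Theorem 2 applies it to bandwidth matrices.

Our estimator takes the simplest function compatible with a family of local averages, a principle used by Nemirovski (2000) and Davies & Kovac (2001). The new step is to show that two such functions are pointwise close even when they are simple in unrelated geometries. We lift both geometries to one nilpotent group, following Rothschild & Stein (1976) and Christ et al. (1999). There we use a compactness argument in the style of Bramble & Hilbert (1970).

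**Twisting frames.** That smoothness passes to Lie brackets is due to Hörmander (1967), and the associated volumes to Nagel et al. (1985). Cleanthous et al. (2020) estimate densities on metric spaces whose geometry is known. Theorem 3 attains the bracket rate when neither the geometry nor the exponents are known.

**Rough frames.** Unknown curved anisotropy has been treated under integrated losses, for images (Dossal et al., 2011) and near manifolds (Berenfeld et al., 2024). Theorem 4 gives its exact cost under $\ell_\infty$ loss. The lower bound bends a thin ridge, much as boundaries are perturbed in Korostelev & Tsybakov (1993). Theorem 5 shows that the uniform and integrated rates can differ by a power of $n$.

## 3. Background and Setup

Let $d,n\ge2$. Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mathcal F$ on $\mathbb R^d$ with density $f$, and let $\mathcal F_n$ be the empirical distribution.

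**Assumption 1.** *$f$ is uniformly continuous and $\|f\|_\infty\le M$ for a known $M$.*

The norm $\|\cdot\|_{C^\beta}$ bounds the derivatives of order at most $\lceil\beta\rceil-1$, and the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Thus $C^1$ means bounded and Lipschitz. Constants $c,C>0$ may change from line to line. We write
$$\sigma(v):=\sqrt{\frac{\log n}{nv}},\qquad \epsilon_n(Q):=\Big(\frac{\log n}{n}\Big)^{1/(2+Q)},$$
so that $\epsilon=\epsilon_n(Q)$ solves $\sigma(\epsilon^Q)=\epsilon$.

**Definition 1** (Frame). *A frame $Z=(Z_1,\dots,Z_d)$ consists of bounded Lipschitz vector fields with $\inf_x|\det Z(x)|>0$. Let $e^{tZ_i}$ be the flow of $Z_i$. The class $\mathcal H(Z,\beta,L)$ consists of the densities with*
$$\|t\mapsto f(e^{tZ_i}x)\|_{C^{\beta_i}(\mathbb R)}\le L\quad\text{for all }x\text{ and }i.$$
*We put $\alpha:=\min\{1,\beta_1,\dots,\beta_d\}$.*

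**Lemma 1.** *The map $G_x(z):=e^{z_dZ_d}\circ\dots\circ e^{z_1Z_1}(x)$ is bi-Lipschitz near $0$, uniformly in $x$. Every $f\in\mathcal H(Z,\beta,L)$ satisfies $|f(x)-f(y)|\le C|x-y|^\alpha$.*

*Proof.* On $|z|\le r$, the map $G_x$ differs from $x+Z(x)z$ by a map with Lipschitz constant $O(r)$. For a small fixed $r$ it is therefore bi-Lipschitz, and its image contains a ball of fixed radius about $x$. Following the $d$ flows in turn changes $f$ by at most $C|z|^\alpha$. For distant points, use $f\le L$. □

In particular, these classes satisfy Assumption 1 with $M=L$.

**Definition 2** (Brackets). *For smooth fields and $I=(i_1,\dots,i_r)$, let $Z_I:=[Z_{i_1},[Z_{i_2},\dots,[Z_{i_{r-1}},Z_{i_r}]]]$. Its length is $|I|=r$. For $r=1$ it is $Z_{i_1}$.*

Our estimator has two tuning parameters: an integer $k\ge d$ and a maximal window size $\eta>0$ with $\eta^k\le n^{-2}$.

**Definition 3** (Window field). *A window field $\Phi=(\Phi_1,\dots,\Phi_d)$ consists of $C^\infty$ maps $\Phi_i:[-1,1]\times\mathbb R^d\to\mathbb R^d$ with $\Phi_i(0,x)=x$ and*
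$$|\partial_t^a\partial_x^b\Phi_i|\le\eta^a\qquad\text{for }a\ge1,\ a+|b|\le k+2 .$$
*Its axes are the vector fields $Y_i:=\partial_t\Phi_i(0,\cdot)$.*

**Remark 1.** A window field attaches $d$ short curves to each point. Our examples are the segments $x+tA(x)e_i$, for a bandwidth matrix $\mathbf H=AA^\top$, and the flow lines $e^{th_iZ_i}x$.

For lower bounds we use Theorems 2.2 and 2.5 of Tsybakov (2009) in the following form.

**Lemma 2.** *Let the densities $f_0,\dots,f_N$ be at pairwise distance at least $\epsilon$ in a seminorm. Suppose that $n\chi^2(f_j,f_0)$ is at most $1$ if $N=1$, or at most $(\log N)/16$ for all $j$ if $N\ge2$. Then every estimator has expected error at least $c\epsilon$ under some $f_j$, where $c$ is absolute.*

## 4. Uniform Convergence Bounds

**Definition 4** (Curved box). *A curved box is a polynomial map $P:[0,1]^d\to\mathbb R^d$ of degree at most $k$ with $v(P):=\min\{1,\min|\det DP|\}>0$. Its kernel and its estimate are*
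$$K_P(y):=\sum_{w:P(w)=y}\frac1{|\det DP(w)|},\qquad \widehat f_P:=\frac1n\sum_{j=1}^nK_P(X_j).$$

By the area formula, $\int K_P\,g=\int_{[0,1]^d}g\circ P$. For affine $P$, the estimate $\widehat f_P$ is a box-kernel KDE with a full bandwidth matrix.

**Lemma 3.** *There exists $C_0\equiv C_0(d,k,M)$ such that, with probability at least $1-1/n$, every curved box with $v(P)\ge\log n/n$ satisfies*
$$\Big|\widehat f_P-\int f\circ P\Big|\le C_0\,\sigma(v(P)).$$

*Proof.* By Bézout's theorem, $P(w)=y$ has at most $k^d$ nondegenerate solutions. Hence $K_P\le U:=k^d/v(P)$. It also follows that $K_P(y)>\lambda$ is a first-order condition on $y$, $\lambda$ and the coefficients of $P$. The sets $E_\lambda=\{K_P>\lambda\}$ thus belong to one semialgebraic family, which has finite VC dimension (van den Dries, 1998).

The relative VC inequality (Bousquet et al., 2004; Lemma 2 of Jiang, 2017) now gives the following. With probability at least $1-1/n$, every set $E$ of this family satisfies
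$$|\mathcal F_n(E)-\mathcal F(E)|\le a_n\sqrt{\mathcal F(E)}+a_n^2,\qquad a_n=C\sqrt{\log n/n}.$$
Integrate over $0<\lambda<U$. Since $\int\mathcal F(E_\lambda)d\lambda=\int f\circ P\le M$, Cauchy–Schwarz bounds the result by $a_n\sqrt{UM}+a_n^2U\le C_0\sigma(v(P))$. □

## 5. Oracle Bound

**Definition 5** (Bias, volume and ideal risk). *For a function $g$ and a window field $\Phi$, let*
$$b(g,\Phi,x):=\max_i\sup_{y\in B(x,\eta)}\ \inf_{\deg p\le k}\ \sup_{|t|\le1}|g(\Phi_i(t,y))-p(t)|+\sup_{\substack{y,y'\in B(x,\eta)\\|y-y'|\le\eta^k}}|g(y)-g(y')|,$$
$$V(\Phi,x):=\inf_{y\in B(x,\eta)}\ \max_{|I_1|,\dots,|I_d|\le k/d}|\det(Y_{I_1},\dots,Y_{I_d})(y)|,$$
$$r(g,x):=\inf_\Phi\big\{b(g,\Phi,x)+\sigma(V(\Phi,x))\big\}.$$

We always have $V\le C(d,k)$, so $r\ge cn^{-1/2}$. Also $|r(g,x)-r(g',x)|\le3\|g-g'\|_\infty$.

**Definition 6** (Estimator). *Fix a sequence $\mathcal G$ which is uniformly dense among the continuous functions $\mathbb R^d\to[0,M]$ vanishing at infinity. Say that $g\in\mathcal G$ fits if*
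$$\Big|\widehat f_P-\int g\circ P\Big|\le(C_0+1)\,\sigma(v(P))$$
*for all curved boxes with rational coefficients and $v(P)\ge\log n/n$. Put $\rho:=\eta\lceil\log_2n\rceil$ and $R_x(g):=\sup_{|y-x|<\rho}r(g,y)$. Let $g_x$ be the first fitting function that minimizes $R_x$ among fitting functions to within $1/n$. Set $\widehat f(x):=g_x(x)$, or $\widehat f:=0$ if no function fits.*

The estimator is measurable, because the choices are countable and $R_x(g)$ is lower semicontinuous in $x$.

**Theorem 1.** *[Uniform Oracle Bound] Under Assumption 1 there exists $C\equiv C(d,k,M)$ such that, with probability at least $1-1/n$, every $x\in\mathbb R^d$ satisfies*
$$|\widehat f(x)-f(x)|\le C\sup_{|y-x|<\rho}\ \inf_\Phi\left\{b(f,\Phi,y)+\sqrt{\frac{\log n}{n\,V(\Phi,y)}}\right\}.$$

**Remark 2.** The window field may be chosen separately for each $y$. The volume $V$ includes brackets, so it can be much larger than the volume spanned by the axes.

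**Remark 3.** The constant comes from a compactness argument and is not explicit. We make no claim of computational efficiency.

To prove Theorem 1, we build one group which models every pair of window fields.

**Definition 7.** *Let $\mathcal A$ be the real associative algebra with unit generated by noncommuting symbols $D_{i,a}$, for $1\le i\le2d$ and $1\le a\le k$. The symbol $D_{i,a}$ has weight $a$, and monomials of total weight above $k$ are set to zero. Put*
$$c_i(t):=1+\sum_{a=1}^kt^aD_{i,a},\qquad \xi_i(s):=c_i(s)^{-1}c_i'(s).$$
*Let $\mathfrak g$ be the Lie algebra generated by the $\xi_i(s)$ with $|s|<1$, and let $\mathbb G:=\exp\mathfrak g$.*

*A step of type $i$ is $S_i(s,t):=c_i(s)^{-1}c_i(t)$. A word is a product of steps, each with its own two parameters in $[-1,1]$. Let $W_1$ be the word with types $1,\dots,d$ repeated $2k$ times. Let $W_2$ be the word with types $d+1,\dots,2d$ repeated $2k$ times.*

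Then $\mathbb G$ is a connected nilpotent Lie group depending only on $d$ and $k$. It contains $c_i(t)$, since $c_i'=c_i\xi_i$ and $c_i(0)=1$. The inverse of a step is a step. A word is a polynomial of degree at most $k$ in its parameters.

**Lemma 4.** *Some word $W_*$ has value $1$ and surjective differential at an interior parameter. Every element of $\mathbb G$ is the value of a word at an interior parameter, and the number of steps can be bounded on compact sets.*

*Proof.* Let $\mathfrak v\subseteq\mathfrak g$ be the span of the elements $\gamma\xi_i(s)\gamma^{-1}$, where $|s|<1$ and $\gamma$ is the value of a word at an interior parameter. This space is invariant under conjugation by $S_i(s,t)$. Differentiating at $t=s$ shows that it is invariant under $[\xi_i(s),\cdot]$. Hence $\mathfrak v=\mathfrak g$.

The product $\gamma S_i(s,t)\gamma^{-1}$ equals $1$ at $t=s$, with $t$-derivative $\gamma\xi_i(s)\gamma^{-1}$. Concatenating such products for a basis of $\mathfrak g$ gives $W_*$.

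The values of words at interior parameters therefore form an open subgroup, which is $\mathbb G$ by connectedness. A compact set is covered by finitely many translates of a neighborhood of $1$ in the image of $W_*$. □

The next lemma takes the place of commutativity.

**Lemma 5** (Rigidity). *There are a compact $\mathcal K\subset\mathbb G$ and a constant $C_*$, depending only on $d$ and $k$, with the following property. Let $F,G:\mathbb G\to\mathbb R$ be continuous, and suppose that for all $\gamma,\gamma'\in\mathcal K$:*

*(i) the functions $t\mapsto F(\gamma c_i(t))$ for $i\le d$, and $t\mapsto G(\gamma c_i(t))$ for $i>d$, are within $\Delta$ of polynomials of degree at most $k$ on $[-1,1]$;*

*(ii) $\big|\int_\Pi(F-G)(\gamma W(w)\gamma')\,dw\big|\le\Delta$ for $W\in\{W_1,W_2\}$ and every axis-parallel box $\Pi$ of parameters.*

*Then $|F(1)-G(1)|\le C_*\Delta$.*

*Proof.* All choices below are independent of $F$ and $G$. They use (i) and (ii) on finitely many compact sets, and $\mathcal K$ is the union of these sets. Fix a compact neighborhood $B$ of $1$.

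*One step.* Take any open rectangle in $(-1,1)^2$. Choose smooth $\chi$ supported in its first side with $\int\chi=1$. Choose smooth $\chi_0,\dots,\chi_k$ supported in its second side with $\int\chi_j(t)t^l\,dt=\mathbb 1\{j=l\}$ for $0\le l\le k$. The kernel $\kappa(s,t)=\chi(s)\sum_js^j\chi_j(t)$ then satisfies $\int\kappa(s,t)p(t)\,dt=\chi(s)p(s)$ whenever $\deg p\le k$.

Apply (i) at the point $\gamma c_i(s)^{-1}$ and use $S_i(s,s)=1$. This gives
$$\Big|F(\gamma)-\iint\kappa(s,t)F(\gamma S_i(s,t))\,ds\,dt\Big|\le C\Delta\qquad(i\le d).\tag{1}$$
The same holds for $G$ when $i>d$.

*Many steps.* Fix $\gamma_0\in B$. Let $U$ be the concatenation of $W_1$, a word taking the value $\gamma_0^{-1}$, and $W_*$. By Lemma 4, and since $W_1(0)=1$, there is an interior parameter at which $U=\gamma_0^{-1}$ and $U$ is a submersion. Choose a small box around this parameter and a neighborhood $O$ of $\gamma_0$ such that $U$ is a submersion on the box and $\gamma U(w)\in B$ there for all $\gamma\in O$. Let $\kappa(w)$ be a product of one-step kernels supported in this box.

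For $\gamma\in O\cap B$, let $F_j(\gamma)$ be the integral against $\kappa$ of $F$ evaluated at $\gamma$ times the first $j$ steps of $U$. Define $G_j$ in the same way. By (1), $|F_j-F_{j-1}|\le C\Delta$ if step $j$ has type at most $d$, and $|G_j-G_{j-1}|\le C\Delta$ otherwise.

Steps of the second kind occur only after $W_1$ is complete. Once $W_1$ is complete, (ii) gives $|F_j-G_j|\le C\Delta$. To see this, fix the later parameters, and write the smooth weight on the parameters of $W_1$ as an integral of box indicators against its full mixed derivative. Thus $|F_j-F_{j-1}|\le C\Delta$ for every $j$, and
$$\Big|F(\gamma)-\int F(\gamma U(w))\kappa(w)\,dw\Big|\le C\Delta.\tag{2}$$

*Compactness.* Since $U$ is a submersion, the image of $\kappa(w)dw$ under $U$ has a smooth compactly supported density $\varphi$ with respect to Haar measure. The integral in (2) equals $\int_BF(\gamma')\varphi(\gamma^{-1}\gamma')\,d\gamma'$. Cover $B$ by finitely many of the sets $O$ and use a partition of unity. We obtain an integral operator $T$ on $C(B)$ with continuous kernel such that $\|F-TF\|_{C(B)}\le C\Delta$.

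The operator $T$ is compact, so $I-T$ has closed range and a finite-dimensional kernel $N_1$. Hence $F$ is within $C\Delta$ of $N_1$ in $C(B)$. Starting with $W_2$ in place of $W_1$ shows that $G$ is within $C\Delta$ of a fixed finite-dimensional space $N_2$. So $F-G$ is within $C\Delta$ of some $u_0\in N_1+N_2$.

On $C(B)$ consider the seminorm $[u]:=\sup_\Pi|\int_\Pi u(W_1(w))\,dw|$, taken over boxes with $W_1(\Pi)\subseteq B$. If $[u]=0$, then shrinking the boxes to $0$ gives $u(1)=0$. By finite dimensionality, $|u(1)|\le C[u]$ on $N_1+N_2$. Finally $[u_0]\le C\Delta$ by (ii), which proves the lemma. □

**Lemma 6** (Stability). *Let $f,g:\mathbb R^d\to[0,M]$ be continuous and let $u=f-g$. Suppose that $|\int u\circ P|\le C_1\sigma(v(P))$ for every curved box. Then for $n\ge n_0(d,k)$ and all $x$,*
$$|u(x)|\le C\big(r(f,x)+r(g,x)\big)+\tfrac12\sup_{B(x,\eta)}|u|,$$
*where $C\equiv C(d,k,M,C_1)$.*

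*Proof.* Take any window field $(\Phi_1,\dots,\Phi_d)$ for $f$ and any window field $(\Phi_{d+1},\dots,\Phi_{2d})$ for $g$. Let $b$ be the sum of their biases at $x$, and let $V$ be the smaller of their volumes. It suffices to prove the bound with $b+\sigma(V)$ in place of $r(f,x)+r(g,x)$. Since $|u|\le M$, we may assume $V\ge1/n$. For large $n$ the size $\eta$ is small, so each $\Phi_i(t,\cdot)$ is a diffeomorphism.

*Lifting.* By Lemma 4, each element of $\mathcal K$ is the value of a word with at most $N\equiv N(d,k)$ steps. We fix one such representation for each element. Put $\tau:=1/(8N+8dk)$.

Let the step $S_i(s,t)$ act on $\mathbb R^d$ as $\Phi_i(\tau t,\cdot)\circ\Phi_i(\tau s,\cdot)^{-1}$, and let a word act by applying its steps from left to right. Its *endpoint* is the image of $x$. A step moves points by at most $2\tau\eta$. All words below have at most $2N+2dk$ steps, so their endpoints are within $\eta/2$ of $x$.

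Define the differential operators
$$L_{i,a}\varphi:=\frac1{a!}\,\partial_t^a\big[\varphi\circ\Phi_i(\tau t,\cdot)\big]_{t=0}.$$
Define a linear map $\Theta:\mathcal A\to\mathbb R^d$ by $\Theta(1)=x$ and, on monomials of weight at most $k$,
$$\Theta(D_{i_1,a_1}\cdots D_{i_r,a_r}):=(L_{i_1,a_1}\cdots L_{i_r,a_r}\mathrm{id})(x).$$
The Taylor series of a composition of pullbacks is the product of their Taylor series, and the pullback by an inverse map has the inverse series. Hence $\Theta$ applied to a word is the degree-$k$ Taylor polynomial, at parameter $0$, of its endpoint.

By Definition 3, the chain rule and the inverse function theorem, the parameter derivatives of the endpoint of order $1\le j\le k+1$ are $O(\eta^j)$. Taylor's theorem gives
$$\Theta(\text{word})=\text{endpoint}+O(\eta^{k+1}),\tag{3}$$
and the same holds for parameter derivatives of order at most $k$. The constants depend only on $d$ and $k$.

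We apply Lemma 5 to $F=f\circ\Theta$ and $G=g\circ\Theta$.

*Condition (i).* Let $\gamma\in\mathcal K$ have endpoint $y$. By (3), $\Theta(\gamma c_i(t))$ is within $\eta^k$ of $\Phi_i(\tau t,y)$, and both points lie in $B(x,\eta)$. So (i) holds for any $\Delta\ge b$.

*A large Jacobian.* Fix $\gamma,\gamma'\in\mathcal K$ and $W=W_1$. The case $W_2$ is identical. The map $P(w):=\Theta(\gamma W(w)\gamma')$ is a polynomial of degree at most $k$ with values in $B(x,\eta)$. We claim that some $d\times d$ minor $J$ of $DP$ satisfies
$$\|J\|:=\max_w|J(w)|\ge cV.\tag{4}$$

Let $y$ be the endpoint of $\gamma$, and let $\Gamma$ be the diffeomorphism by which $\gamma'$ acts. Then $|\det D\Gamma|\ge1/2$. Choose $I_1,\dots,I_d$ of length at most $k/d$ with $|\det(Y_{I_1},\dots,Y_{I_d})(y)|\ge V$. To each of them, written $I=(i_1,\dots,i_r)$, attach the block
$$\omega\,c_{i_r}(t)\,\omega^{-1},\qquad\omega=c_{i_1}(s_1)\cdots c_{i_{r-1}}(s_{r-1}),$$
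with separate variables for different blocks.

Since $c_i(s)=S_i(0,s)$ and $c_i(s)^{-1}=S_i(s,0)$, the product of the $d$ blocks has fewer than $2k$ steps. It is therefore obtained from $W$ by setting some parameters to zero and identifying others in pairs. Each of the $d$ variables $t$ is a single parameter of $W$. Let $J$ be the minor for these $d$ parameters.

When all the variables $t$ vanish, every block acts as the identity. The $t$-derivative of a block is then the pulled-back field $\tau\,\phi_1^*\cdots\phi_{r-1}^*Y_{i_r}$, where $\phi_l=\Phi_{i_l}(\tau s_l,\cdot)$. Differentiating this field once in each $s_l$ at $0$ gives $\tau^rY_I$.

Now consider the minor of the endpoint map corresponding to $J$. By multilinearity of the determinant, its mixed derivative in all the variables $s$ at $0$ is
$$\pm\,\tau^{\sum_l|I_l|}\,\det D\Gamma(y)\,\det(Y_{I_1},\dots,Y_{I_d})(y).$$
This derivative has order at most $k-d$. By (3), the same derivative of $J$ has size at least $cV-C\eta^{k+1}\ge cV/2$, as $\eta^k\le n^{-2}$ and $V\ge1/n$. Since $J$ has degree at most $dk$, equivalence of norms gives (4).

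*Condition (ii).* Let $\theta:=1/(2C_*)$. By the Remez inequality (Brudnyi & Ganzburg, 1973), there is $\lambda\equiv\lambda(d,k)>0$ such that $\{|J|\le2\lambda\|J\|\}$ has volume at most $\theta$ in the parameter cube. The Lipschitz constant of $J$ is at most $C\|J\|$. So we can cut the cube into a bounded number of cubical cells of side at most $1$, on each of which $J$ varies by at most $\lambda\|J\|$.

Fix a box $\Pi$. The cells contained in $\{|J|\le2\lambda\|J\|\}$ contribute at most $\theta\sup_{B(x,\eta)}|u|$ to $|\int_\Pi u\circ P|$.

On every other cell, $|J|\ge c\lambda V$. Intersect such a cell with $\Pi$ and fix all parameters except the $d$ chosen ones. These range over a box $\Pi'$ of volume $|\Pi'|\le1$. Rescaling $\Pi'$ to the unit cube gives a curved box with $v\ge cV|\Pi'|$. The integral over $\Pi'$ is thus at most $C|\Pi'|\,\sigma(V|\Pi'|)\le C\sigma(V)$ in absolute value. Integrate the remaining parameters and sum over the cells.

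Conditions (i) and (ii) therefore hold with $\Delta=b+C\sigma(V)+\theta\sup_{B(x,\eta)}|u|$. Since $F(1)-G(1)=u(x)$, Lemma 5 completes the proof. □

*Proof of Theorem 1.* For $n<n_0$ the claim follows from $|\widehat f-f|\le M$ and $r\ge cn^{-1/2}$. Otherwise, work on the event of Lemma 3.

A uniformly continuous density vanishes at infinity, so some member of $\mathcal G$ is within $1/n$ of $f$. This member fits. Hence $R_x(g_x)\le R_x(f)+4/n$.

Fix $x$ and let $u=f-g_x$. Then $|\int u\circ P|\le(2C_0+1)\sigma(v(P))$ for the boxes of Definition 6. By continuity, this holds for all curved boxes with $v(P)>\log n/n$. For the others, $|\int u\circ P|\le M\le M\sigma(v(P))$.

So Lemma 6 applies at every point. Iterating it $\lceil\log_2n\rceil$ times gives
$$|u(x)|\le2C\big(R_x(f)+R_x(g_x)\big)+M/n\le C'R_x(f).\qquad\square$$

## 6. Bandwidth Matrix Results

**Theorem 2.** *Under Assumption 1 there exists $C\equiv C(d,k,M)$ such that the following holds with probability at least $1-1/n$. Let $A$ be any smooth matrix field whose columns, and their derivatives up to order $k+1$, have length at most $\eta$. Put $\mathbf H=AA^\top$. Let $E(y)$ be the uniform distance between $f$ and the polynomials of degree at most $k$ on the ellipsoid $\{y+A(y)z:|z|\le1\}$. Then for all $x$,*
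$$|\widehat f(x)-f(x)|\le C\sup_{|y-x|<2\rho}\left(E(y)+\sqrt{\frac{\log n}{n\sqrt{\det\mathbf H(y)}}}\right).$$

*Proof.* Apply Theorem 1 with $\Phi_i(t,y)=y+tA(y)e_i$. The volume is at least $\inf|\det A|$, and the first term of the bias is at most $\sup E$, both taken over $|y-x|<2\rho$.

For the second term we may assume that $n$ is large and that $|\det A|\ge1/n$ on this ball, since otherwise the claim is trivial. Then $\|A\|\le1$, so the ellipsoid at $y$ contains $B(y,1/n)$. The best polynomial is bounded by $2M$ there, so its gradient is at most $CMn$. Thus $|f(y)-f(y')|\le2E(y)+CM/n$ whenever $|y-y'|\le\eta^k\le n^{-2}$. □

**Remark 4.** $E(y)$ is at most the oscillation of $f$ on the ellipsoid. So one estimator attains the usual bias–variance bound for KDE at the best such field $\mathbf H(\cdot)$, with no additional logarithmic factor.

## 7. Twisting Frame Results

In this section $Z$ has bounded derivatives of all orders.

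**Definition 8** (Local weighted dimension). *Give the bracket $Z_I$ the weight $w(I):=\sum_l1/\beta_{i_l}$, and let*
$$Q(x):=\min\{w(I_1)+\dots+w(I_d):\det(Z_{I_1},\dots,Z_{I_d})(x)\ne0\}.$$

By basis exchange, a minimizing basis has weights at most $\max_i1/\beta_i$. For the same reason, at $x$ every bracket of weight $w$ is a combination of members of that basis with weight at most $w$.

**Theorem 3.** *Fix an integer $m\ge1$ and $L>0$. Let $\widehat f$ use $M=L$, $\eta=n^{-1/(4dm^2)}$ and $k=8dm^3$. Let $Z$ be any smooth frame, let $\beta\in[1/m,m]^d$, let $\mathcal X$ be compact, and put $Q:=\max_{\mathcal X}Q(x)$. Then for large $n$,*
$$\sup_{f\in\mathcal H(Z,\beta,L)}\mathbb E\sup_{\mathcal X}|\widehat f-f|\le C\Big(\frac{\log n}n\Big)^{1/(2+Q)}.$$
*Conversely, every estimator, even one that knows $Z$ and $\beta$, has maximal risk at least $cn^{-1/(2+Q)}$. If $Q(x)=Q$ on a ball contained in $\mathcal X$, the maximal risk is at least $c(\log n/n)^{1/(2+Q)}$. The constants depend on $Z,\beta,L,m,\mathcal X$.*

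**Remark 5.** We have $Q(x)\le\sum_i1/\beta_i$. Equality holds exactly when each $Z_I(x)$ lies in the span of the $Z_i(x)$ with $1/\beta_i\le w(I)$. For an example of strict inequality, take
$$Z_1=(0,0,1),\qquad Z_2=(\cos x_3,\sin x_3,0),\qquad Z_3=(-\sin x_3,\cos x_3,0).$$
Here $[Z_1,Z_2]=Z_3$. With $\beta=(2,2,1/4)$ we get $Q=2$, whereas $\sum_i1/\beta_i=5$.

*Proof of the upper bound.* Let $\epsilon=\epsilon_n(Q)$, $h_i=\epsilon^{1/\beta_i}$ and $\Phi_i(t,y)=e^{th_iZ_i}y$. Since $Q\le dm$, we have $h_i=o(\eta)$. So $\Phi$ is a window field for large $n$. By Taylor's theorem and Lemma 1, its bias is at most $C\epsilon+C\eta^{k\alpha}\le C\epsilon$.

Its brackets are $Y_I=\epsilon^{w(I)}Z_I$. A minimizing basis at a point of $\mathcal X$ has lengths at most $m^2\le k/d$, and it remains a basis nearby. By compactness, $V(\Phi,y)\ge c\epsilon^Q$ on a neighborhood of $\mathcal X$. Since $\rho\to0$, Theorem 1 gives error at most $C\epsilon$ on $\mathcal X$. The exceptional event contributes at most $L/n$. □

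The lower bound needs a bump adapted to the brackets. The construction below is that of privileged coordinates (Bellaïche, 1996). We include it because our weights are real numbers.

**Lemma 7.** *For each $x_0$ and all small $\epsilon$, there is a smooth $\psi$ with $0\le\psi\le1$ and $\psi(x_0)=1$ such that $\epsilon\psi$ has $C^{\beta_i}$ norm at most $C$ along every flow line of $Z_i$. Its support has volume at most $C\epsilon^{Q(x_0)}$ and diameter at most $C\epsilon^{1/m}$.*

*Proof.* Let $B_1,\dots,B_d$ be a minimizing basis at $x_0$, with weights $w_1,\dots,w_d$. Use the local coordinates $z\mapsto e^{z_dB_d}\circ\dots\circ e^{z_1B_1}(x_0)$. In these coordinates, every smooth $\varphi$ satisfies
$$\partial^\mu\varphi(0)=B_1^{\mu_1}\cdots B_d^{\mu_d}\varphi(x_0).\tag{5}$$

We claim that any product of brackets of total weight less than $w_j$, applied to the coordinate function $z_j$, vanishes at $x_0$.

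Let $\mathcal L_w$ be the real span of the brackets of weight at most $w$. The Jacobi identity gives $[\mathcal L_w,\mathcal L_{w'}]\subseteq\mathcal L_{w+w'}$. We prove the claim for factors from these spaces, by induction on the number of factors. The empty product gives $z_j(x_0)=0$.

Each factor in $\mathcal L_w$ is a combination of the $B_l$ with $w_l\le w$, plus a member of $\mathcal L_w$ that vanishes at $x_0$. Expand the product accordingly. Swapping adjacent factors adds a shorter product of no greater weight, so by induction we may reorder freely. If a factor vanishes at $x_0$, move it to the far left, and the value is zero. Otherwise put the factors in the order of (5). The value is again zero, because the only ordered product that is nonzero on $z_j$ is $B_j$, which has weight $w_j$. This proves the claim.

By (5) and the claim, the Taylor series of $Z_i^lz_j$ contains only monomials $z^\mu$ with $\mu\cdot w\ge w_j-l/\beta_i$. Therefore
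$$|Z_i^lz_j|\le C_l\,\epsilon^{w_j-l/\beta_i}\quad\text{on the box }\{|z_1|\le\epsilon^{w_1},\dots,|z_d|\le\epsilon^{w_d}\}.$$
Let $\psi=\chi(z_1/\epsilon^{w_1},\dots,z_d/\epsilon^{w_d})$, where $\chi$ is a smooth bump supported in $[-1,1]^d$ with $0\le\chi\le\chi(0)=1$. The chain rule gives $|Z_i^l\psi|\le C_l\epsilon^{-l/\beta_i}$. Interpolating between $l=\lceil\beta_i\rceil-1$ and $l=\lceil\beta_i\rceil$ gives the Hölder bound. □

*Proof of the lower bounds.* Take a smooth compactly supported density $f_0\in\mathcal H(Z,\beta,L/2)$ which is positive near $\mathcal X$. A wide enough dilation of a fixed bump will do. Take $x_0\in\mathcal X$ with $Q(x_0)=Q$, and set
$$f_1:=\frac{f_0+a\epsilon\psi}{1+a\epsilon\int\psi}.$$
For a small constant $a>0$, this density lies in $\mathcal H(Z,\beta,L)$. It satisfies $f_1(x_0)-f_0(x_0)\ge a\epsilon/2$ and $\chi^2(f_1,f_0)\le Ca^2\epsilon^{2+Q}$. Lemma 2 with $\epsilon=n^{-1/(2+Q)}$ gives the first bound.

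If $Q(x)=Q$ on a ball around $x_0$, the same basis is minimizing at all nearby points, so the constants of Lemma 7 are locally uniform. With $\epsilon=\epsilon_n(Q)$ we can place $N\ge n^c$ bumps with disjoint supports, where $c$ does not depend on $a$. The resulting densities are pairwise at least $a\epsilon/2$ apart. Lemma 2 applies for small $a$. □

## 8. Rough Frame Results

For $\nu\ge1$, let $\mathcal H_\nu(\beta,L)$ be the union of the classes $\mathcal H(Z,\beta,L)$ over all frames with $\|Z_i\|_{C^\nu}\le L$ and $|\det Z|\ge1/L$. Define
$$Q_\nu:=\sum_{i=1}^d\frac1{\min\{\beta_i,(\nu+1)\alpha\}},\qquad Q_\infty:=\sum_{i=1}^d\frac1{\beta_i}.$$

**Theorem 4.** *[Minimax Rate for Unknown $C^\nu$ Frames] Let $\nu\ge1$, $\min_i\beta_i\le1$ and $L\ge L_0(d,\nu,\beta)$. Then*
$$\inf_{\tilde f}\ \sup_{f\in\mathcal H_\nu(\beta,L)}\mathbb E\|\tilde f-f\|_\infty\ \asymp\ \Big(\frac{\log n}n\Big)^{1/(2+Q_\nu)}.$$
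*The upper bound holds for all $\beta\in(0,\infty)^d$ and all $L$.*

**Remark 6.** The estimator here uses $\nu$ and $\beta$ to set $\eta$ and $k$. We do not settle adaptation to these parameters for rough frames. We also do not claim that the upper bound is sharp when $\min_i\beta_i>1$.

In both parts of the proof, put
$$\epsilon=\epsilon_n(Q_\nu),\qquad\delta=\epsilon^{1/\alpha},\qquad\eta=\delta^{1/(\nu+1)}.$$

*Proof of the upper bound.* Fix $k\ge\max\{d,\nu+1,\beta_1,\dots,\beta_d\}$ such that $\eta^k\le n^{-2}$ for large $n$. Let $f$ have frame $Z$, and fix $x$.

Let $\tilde Z_i$ be the Taylor polynomial of $Z_i$ at $x$ of degree $\lceil\nu\rceil-1$, multiplied by a smooth cutoff equal to $1$ on $B(x,1)$. Its derivatives of every order are bounded uniformly in $x$ and $Z$. Put
$$h_i=a\min\{\epsilon^{1/\beta_i},\eta\},\qquad\Phi_i(t,y)=e^{th_i\tilde Z_i}y .$$
For a small constant $a$, this is a window field.

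For $y\in B(x,\eta)$ and $|t|\le1$, the flows of $h_iZ_i$ and $h_i\tilde Z_i$ from $y$ stay within $C\eta$ of $x$. There $|Z_i-\tilde Z_i|\le C\eta^\nu$. Grönwall's inequality gives
$$|\Phi_i(t,y)-e^{th_iZ_i}y|\le C\eta^{\nu+1}=C\delta .$$
By Lemma 1 and Taylor's theorem along the true flow,
$$b(f,\Phi,x)\le C\big(\delta^\alpha+\max_ih_i^{\beta_i}+\eta^{k\alpha}\big)\le C\epsilon .$$
Brackets of length one give $V(\Phi,x)\ge c\prod_ih_i\ge c\epsilon^{Q_\nu}$. So $r(f,x)\le C\epsilon$ for every $x$, and Theorem 1 applies. □

*Proof of the lower bound.* If $\max_i\beta_i\le(\nu+1)\alpha$, then $Q_\nu=Q_\infty$, and we apply Theorem 3 to the standard basis. Otherwise, order the indices so that $\beta_1>(\nu+1)\alpha$ and $\beta_d=\alpha$. Write $x=(x',x_d)$ and $\ell_i=\epsilon^{1/\beta_i}$.

Fix the following smooth functions on $\mathbb R$:

- a compactly supported density $p$ which is constant and positive on $[-1,1]$;
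- a function $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$;
- a function $\zeta$, supported in $[-1,1]$, with $\zeta(0)=1$ and $\int\zeta=0$.

Let $q_0=0$. For $1\le j\le N:=\lfloor\ell_1/(6\eta)\rfloor$, put $z^j=(3j\eta,0,\dots,0)\in\mathbb R^{d-1}$ and
$$q_j(x'):=2\delta\prod_{i<d}\chi\Big(\frac{x_i-z^j_i}{\eta}\Big).$$
Since $\beta_1>(\nu+1)\alpha$, we have $N\ge n^c$ for large $n$. For $0\le j\le N$ and $0<a\le1$, define
$$f_j(x):=\prod_{i\le d}p(x_i)+a\epsilon\,\zeta\Big(\frac{x_d-q_j(x')}\delta\Big)\prod_{i<d}\chi\Big(\frac{x_i}{\ell_i}\Big).$$
For large $n$ these are densities. Each carries a thin ridge, which for $j\ge1$ makes a short detour near $z^j$.

To $f_j$ attach the frame
$$Z_i=e_i+\chi(2x_d)\,\partial_iq_j(x')\,e_d\quad(i<d),\qquad Z_d=e_d .$$
Its determinant is $1$. Its $C^\nu$ norm is bounded because $\delta=\eta^{\nu+1}$.

Consider a flow line of $Z_i$ with $i<d$. The coordinate $x_i$ moves at unit speed, and the other coordinates of $x'$ are fixed. The coordinate $x_d$ is either fixed or stays in $(-1/2,1/2)$, so $p(x_d)$ is constant. If the line meets $\{|x_d-q_j|\le\delta\}$, then $x_d-q_j(x')$ is constant along the whole line. In all cases, the second term of $f_j$ restricts to a bounded multiple of $\epsilon\chi(x_i/\ell_i)$, which has bounded $C^{\beta_i}$ norm. Along $Z_d$, the $C^\alpha$ norm is bounded because $\delta^\alpha=\epsilon$. Hence $f_j\in\mathcal H_\nu(\beta,L)$ for $L\ge L_0$.

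At the point $(z^j,0)$, the second term of $f_j$ is $0$, while that of every other $f_l$ is $a\epsilon$. So the densities are pairwise at least $a\epsilon$ apart.

Moreover, $f_j-f_0$ is bounded by $Ca\epsilon$. It is supported on a set where $f_0\ge c$, of volume at most
$$C\delta\prod_{i<d}\min\{\ell_i,\eta\}=C\epsilon^{Q_\nu}.$$
Thus $n\chi^2(f_j,f_0)\le Ca^2\log n$, and Lemma 2 applies for small $a$. □

## 9. Known Frames and Integrated Loss

The last result identifies the source of the slowdown in Theorem 4.

**Theorem 5.** *Let $\min_i\beta_i\le1$, let $\mathcal X$ be a cube, and let $f$ range over $\mathcal H_\nu(\beta,L)$.*

*(a) If the frame is known, some estimator satisfies $\mathbb E\sup_{\mathcal X}|\tilde f-f|\le C(\log n/n)^{1/(2+Q_\infty)}$.*

*(b) If the frame is unknown and $\nu\ge d$, some estimator satisfies $\mathbb E\int_{\mathcal X}|\tilde f-f|\le Cn^{-1/(2+Q_\infty)}$.*

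**Remark 7.** Take $d=\nu=2$ and $\beta=(4,1/2)$. The minimax $\ell_\infty$ exponent is $3/14$, while the larger exponent $4/17$ is attainable in $L_1(\mathcal X)$ over the same class.

*Proof.* Given $\epsilon$, let $h_i=\epsilon^{1/\beta_i}$ and $\delta=\epsilon^{1/\alpha}$. Take a bounded kernel $\kappa$ on $[-1,1]$ with $\int\kappa p=p(0)$ whenever $\deg p\le\max_i\beta_i$. Define $K_x$ by
$$\int K_x\,g=\int g\big(G_x(h_1t_1,\dots,h_dt_d)\big)\prod_i\kappa(t_i)\,dt .$$
By Lemma 1, $|K_x|\le C\epsilon^{-Q_\infty}$ and $\int|K_x|\le C$. Integrating $t_d,\dots,t_1$ in turn gives $|\int K_xf-f(x)|\le C\epsilon$. Compute $n^{-1}\sum_jK_x(X_j)$ on a grid of mesh $\delta$, and extend it to be constant on the grid cells. By Lemma 1 this extension costs at most $C\epsilon$.

For (a), take $\epsilon=\epsilon_n(Q_\infty)$ and apply Bernstein's inequality at the polynomially many grid points.

For (b), take $\epsilon=n^{-1/(2+Q_\infty)}$. On a fixed neighborhood of $\mathcal X$, the admissible frames have a uniform $\delta$-net, consisting of admissible frames, whose size $N$ satisfies $\log N\le C\delta^{-d/\nu}$ (Kolmogorov & Tikhomirov, 1959). Since $\nu\ge d$ and $1/\alpha\le Q_\infty$, this is at most $C\epsilon^{-Q_\infty}$.

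With half of the sample, compute the estimator above for each frame in the net. Replacing the true frame by one within $\delta$ of it moves $G_x$ by at most $C\delta$, so the bias remains $O(\epsilon)$. The standard deviation is at most $C(n\epsilon^{Q_\infty})^{-1/2}=C\epsilon$. One candidate therefore has expected $L_1(\mathcal X)$ error $O(\epsilon)$.

Use the other half for minimum distance selection (Devroye & Lugosi, 2001), testing against the signs on $\mathcal X$ of the pairwise differences of candidates. Its expected error is at most three times that of the best candidate plus $C\sqrt{\log N/n}\le C\epsilon$. □
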